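# Nearly Tight Deterministic Evaluation Bounds for Many-Objective Optimization with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m$ objectives in $n$ variables, the finite-difference cubic regularization method of Gonçalves, Gonçalves and Melo finds an $\varepsilon$-approximate Pareto critical point with $\mathcal O(mn^2\varepsilon^{-3/2})$ function values or $\mathcal O(mn\varepsilon^{-3/2})$ gradients. We determine, up to logarithms, how far deterministic methods can reduce these counts. Let the Hessians be $L$-Lipschitz, let $\Delta$ bound the smallest initial optimality gap, and put $T=\sqrt L\,\Delta\,\varepsilon^{-3/2}$. We require that no objective end more than $\Delta$ above its initial value. If $T\ge\sqrt n$ and $\log^C(nT)\le m\le n$, for an absolute constant $C$, the optimal counts are $\tilde\Theta(mn^{3/2}T)$ function values and $\tilde\Theta(mn^{1/2}T)$ gradients. Lazy Hessian updates attain them. The main result is the lower bound, which holds for every deterministic method. Since $\mathcal O(n^{1/3}T)$ gradients suffice for one objective in this range of $T$, polylogarithmically many objectives already raise the cost *per objective* by a power of $n$.

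## 1. Introduction

We study the unconstrained minimization of a twice continuously differentiable map $F:\mathbb R^n\to\mathbb R^m$, starting from the origin, under two assumptions:

- **(A1)** every Hessian $\nabla^2F_j$ is $L$-Lipschitz continuous;
- **(A2)** every $F_j$ is bounded below, and $\min_j\,[F_j(0)-\inf F_j]\le\Delta$.

Throughout, we write
$$T:=\sqrt L\,\Delta\,\varepsilon^{-3/2},\qquad \Lambda:=\lceil\log_2(nT)\rceil .$$

This is the setting of the multiobjective cubic regularization method (M-CRM) of Gonçalves, Gonçalves and Melo [9]. Their complexity bound involves only the *smallest* gap, and it needs no bound on the gradients or Hessians. Their line search also keeps every objective below its initial value, up to an allowance chosen by the user. With the best finite-difference stepsizes in [9], the method needs $\mathcal O(mn^2\varepsilon^{-3/2})$ values of the components $F_j$, or $\mathcal O(mn\varepsilon^{-3/2})$ values and gradients.

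We show that a factor $\sqrt n$ can be removed from both bounds (Theorem 3.1). We then show that, for $T\ge\sqrt n$ and $\Lambda^C\le m\le n$, any deterministic method that raises no objective by more than $\Delta$ can save at most a further power of $\Lambda$ (Theorem 4.4). In this range of $T$, the counts compare as follows.

| | function values | gradients |
|---|---|---|
| M-CRM [9] | $\mathcal O(mn^2\varepsilon^{-3/2})$ | $\mathcal O(mn\varepsilon^{-3/2})$ |
| Theorem 3.1 | $\mathcal O(mn^{3/2}T)$ | $\mathcal O(mn^{1/2}T)$ |
| Theorem 4.4 (deterministic, $\Lambda^C\le m\le n$) | $\Omega(\Lambda^{-C}mn^{3/2}T)$ | $\Omega(\Lambda^{-C}mn^{1/2}T)$ |

The scalar theory suggests a different answer. For $m=1$, lazy Hessian updates [5] give the rates $n^{3/2}T$ and $n^{1/2}T$ of Doikov and Grapiglia [6], and Theorem 3.1 is a direct adaptation of their idea. Acceleration then lowers the gradient count to $\mathcal O(n+n^{1/3}T)$. This is due to Adil, Bullins, Sidford and Zhang [1], up to logarithms, and to Chen, Liu, Luo and Zhang [3]; see [15, Proposition A.1] for this form. Wu et al. [15] proved that the term $n^{1/3}T$ is optimal. Theorem 4.4 shows that the acceleration does not extend to the setting of [9].

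The multiobjective lower bounds of Sampaio [12] are obtained by lifting scalar instances. Lifting the bound of [15] gives $n^{1/3}T$ gradients, which we exceed by a factor $mn^{1/6}$, up to logarithms. Hamaguchi, Marumo and Takeda [10] showed that polyhedral constraints prevent nonconvex acceleration, in a dimension quadratic in the number of calls. Our problems have no constraints, and their dimension is prescribed.

Several ingredients of the proof have precedents. Hiding information at nested scales appears in [14, 15]. Simulating a circuit by quadratic functions appears in [8]. We use random features as in [11], and a resisting oracle in the tradition of [2] and, for finite sums, [7]. The oracle exploits a weakness of deterministic linear measurements that is familiar from compressed sensing [4].

Section 2 fixes the oracle model and states two tools. Section 3 proves the upper bound, and Section 4 proves the lower bound. Section 5 contains final remarks. Two technical lemmas are proved in the Appendix.

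## 2. Preliminary material

Norms are Euclidean or spectral. The Frobenius norm is $\|\cdot\|_F$, and the inner product of matrices is the Frobenius one.

**Definition 2.1.** A point $x$ is *$\varepsilon$-approximate Pareto critical* if $\|\sum_j\lambda_j\nabla F_j(x)\|\le\varepsilon$ for some $\lambda\ge0$ with $\sum_j\lambda_j=1$. It is *acceptable* if, in addition,
$$F_j(x)\le F_j(0)+\Delta\qquad\text{for all }j. \tag{2.1}$$

In the notation of [9], the iterates of the M-CRM with $x_1=0$ satisfy (2.1) whenever $\sigma_1\|x_1-x_0\|^3\le12\Delta$. Without a condition such as (2.1), the objectives could be treated separately, because a stationary point of any one of them is Pareto critical.

An *evaluation* returns one real number: the value, or one partial derivative of order one or two, of one $F_j$ at one point. A *deterministic method* chooses each evaluation, and its output, as an arbitrary function of the earlier answers. It knows $m,n,L,\Delta$ and $\varepsilon$.

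**Lemma 2.2.** *(a) Let $Y_t$ be a finite martingale difference sequence of $2d\times2d$ matrices. Suppose that, almost surely, $\|Y_t\|\le R$ and*
$$\sum_t\mathbb E_{t-1}\langle Y_t,U\rangle^2\le R^2\|U\|_F^2/d\qquad\text{for all }U.$$
*Then $\mathbb P(\|\sum_tY_t\|\ge xR)\le4d\,e^{-x^2/(4+x)}$ for $x>0$.*

*(b) Let $r$ be even, and let any $r$ of the random signs $\sigma_i$ be independent and uniform. Then $\mathbb E\|\sum_i\sigma_ib_i\|^r\le(r\sum_i\|b_i\|^2)^{r/2}$ for all vectors $b_i$.*

*Proof.* Tropp's matrix Freedman inequality [13] bounds $\mathbb P(\|\sum Y_t\|\ge\tau)$ by $4d\exp(-\tau^2/(2v+2R\tau/3))$ when $\sum\mathbb E_{t-1}Y_tY_t^\top$ and $\sum\mathbb E_{t-1}Y_t^\top Y_t$ have norm at most $v$. Apply the hypothesis to $U=ab^\top$ and sum over an orthonormal basis of vectors $b$, or of vectors $a$. This gives $v=2R^2$ and proves (a). Part (b) is Khintchine's inequality in Euclidean space. It needs only $r$-wise independence because its left side is the mean of a polynomial of degree $r$. ∎

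The second tool turns a scalar problem into a multiobjective one. A *program* with input $\theta\in\mathbb R^{n_0}$ is a list of variables $w_1,\dots,w_{n_1}$ defined by
$$w_i=\sum_{a=0}^r\xi_a\,l_{ia}(\theta,w_1,\dots,w_{i-1}). \tag{2.2}$$
Here the $l_{ia}$ are affine and $\xi_0=1$. The *pivots* $\xi_1,\dots,\xi_r$ are fixed coordinates of $(\theta,w)$, each used only after it is available. In the next lemma, the number of objectives needed depends on the number of pivots and not on the length of the program.

**Lemma 2.3.** *Let a coercive polynomial $\varphi(\theta)$ and the components of a map $V(\theta)$ be distinct variables of a program with $r$ pivots. Fix $k>2(r+1)^2$, a dimension $n_2$, a point $\theta_1$, numbers $B,L_0,\Delta_0>0$ and $\delta\in(0,1/8]$.*

*There are functions $P_1,\dots,P_{k+1}$ of $x\in\mathbb R^{n_0+n_1+n_2+k}$ and a point $x_1$ with the following properties. The coordinates of $x$ include $V$, a vector $y\in\mathbb R^{n_2}$, and a fixed positive multiple of $\theta$.*

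*(a) Each $P_j$ is bounded below and has an $L_0$-Lipschitz Hessian, and $P_{k+1}(x_1)-\inf P_{k+1}=\Delta_0$.*

*(b) Let $u_1,\dots,u_k$ be functions of $(V,y)$ whose values, gradients and Hessians are bounded by $B$. Suppose that*
$$f(\theta,y):=\varphi(\theta)+\|y\|^2+\frac1k\sum_{j=1}^ku_j(V(\theta),y)$$
*satisfies $f(\theta_1,0)-\inf f\le\Delta_0/2$. Put $F_j=P_j+u_j$ for $j\le k$, and $F_{k+1}=P_{k+1}$. If $x$ is $\delta$-approximate Pareto critical and $F_j(x)\le F_j(x_1)+\Delta_0$ for all $j$, then at the corresponding pair $(\theta,y)$,*
$$f\le f(\theta_1,0)+4\Delta_0,\qquad\|\nabla_yf\|\le11\delta,\qquad|\partial_{\theta_i}f|\le11\delta\,(1+\|\partial_{\theta_i}V\|). \tag{2.3}$$

The proof is in Appendix A.

## 3. A lazy multiobjective cubic regularization method

The following variant of the M-CRM recomputes its Hessians only after the iterates have moved far enough.

**Algorithm 1.** Lazy M-CRM

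**Step 0.** Set $\eta=\sqrt{\varepsilon/(13nL)}$, $x_1=0$ and $t=1$.

**Step 1.** If $t=1$ or $\|x_t-z\|>n\eta$, set $z=x_t$ and compute symmetric matrices $B_j$ with $\|B_j-\nabla^2F_j(z)\|\le nL\eta$.

**Step 2.** Compute $g_j$ with $\|g_j-\nabla F_j(x_t)\|\le nL\eta^2$. Set $x_{t+1}=x_t+h$, where $h$ minimizes
$$\max_j\Big\{\langle g_j,h\rangle+\tfrac12\langle B_jh,h\rangle\Big\}+\tfrac{19nL}6\|h\|^3 .$$

**Step 3.** If $\|h\|<\eta$, return $x_{t+1}$. Otherwise increase $t$ and go to Step 1.

By the finite-difference estimates in [9, Section 3.3], each $g_j$ costs $\mathcal O(n)$ values. Each $B_j$ costs $\mathcal O(n^2)$ values or $\mathcal O(n)$ gradients.

**Theorem 3.1.** *Assume (A1), (A2) and $T\ge1$. Algorithm 1 returns an acceptable point after $\mathcal O(mn^2+mn^{3/2}T)$ component values, or after $\mathcal O(mn+mn^{1/2}T)$ component gradients.*

*Proof.* Put $r=\|h\|$. In Step 2 we have $\|B_j-\nabla^2F_j(x_t)\|\le2nL\eta$, and the minimum of the model is nonpositive. Taylor's formula therefore gives
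$$F_j(x_{t+1})-F_j(x_t)\le nL(\eta^2r+\eta r^2-3r^3)\qquad\text{for all }j.$$
If $r\ge\eta$, the right side is at most $-\varepsilon r/13$. By (A2), such steps have total length at most $13\Delta/\varepsilon$. Hence there are at most $1+47\sqrt n\,T$ iterations and at most $1+47T/\sqrt n$ Hessian updates. This gives both counts.

The last step raises no objective by more than $2nL\eta^3\le\Delta$. Its optimality conditions provide convex weights with $\sum_j\lambda_j(g_j+B_jh)=-\frac{19}2nLrh$. Consequently,
$$\Big\|\sum_j\lambda_j\nabla F_j(x_{t+1})\Big\|\le10nLr^2+nL\eta^2+2nL\eta r\le13nL\eta^2=\varepsilon.\qquad∎$$

## 4. A lower bound for deterministic methods

In this section we assume
$$n\ge2,\qquad T\ge\sqrt n,\qquad\Lambda^C\le m\le n. \tag{4.1}$$
Put $\delta=\Lambda^{-C_1}$. We first take the absolute constant $C_1$ large, and then take $C$ large in terms of $C_1$. Note that (4.1) forces $\Lambda\ge C$.

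We write $a\lesssim b$ if $a\le\Lambda^{c_0}b$ for an absolute constant $c_0$ *independent of $C_1$ and $C$*. The symbol $\tilde O(b)$ denotes a quantity of norm $\lesssim b$. Thus $\tilde O(\sqrt\delta)$ is as small as we wish.

Set
$$q=\Lambda^4,\qquad d=\lfloor\delta^3n\rfloor,\qquad k=\lfloor m/2\rfloor .$$
Let $N=2^{\ell_0}$ be the largest power of two not exceeding $\delta^2d$. Let $2^H$ be the largest power of two not exceeding $\delta^2T\sqrt N$. By (4.1), we have $N\ge\delta^{-2}$ and $\ell_0<H\le\Lambda$.

The plan is as follows. We build a function of few variables that conceals about $2^H$ keys, which must be discovered in order. Most keys are stored in an average of $k$ matrices, one per objective, so that a discovery costs about $kd$ evaluations. One set of matrices holds about $N$ keys. Replacing it over a distance $N$ requires a Hessian Lipschitz constant of only about $1/N$.

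### 4.1. A function with hidden keys

There are registers $0,\dots,H$ with $q$ bits each, and $\ell(a)$ denotes the register of bit $a$. An *assignment* $\alpha$ gives values $\pm1$ to some of the bits. To *write* a register, we take a new *key* in $\{\pm1\}^q$ and set the bits to it in increasing order, one per *phase*. To *erase* a register, we unset its bits in decreasing order, one per phase. An *idle* phase changes nothing.

For $\ell\ge1$, the procedure Refresh$(\ell)$ has five steps:

1. idle once;
2. write register $\ell-1$;
3. if $\ell\ge2$, call Refresh$(\ell-1)$ twice;
4. idle once;
5. erase register $\ell$, write register $\ell$, and erase register $\ell-1$.

Starting from the empty assignment, the full schedule idles, writes register $H$, calls Refresh$(H)$, and idles again.

A call of Refresh$(\ell)$, and each of its phases outside step 3, has *level* $\ell$. Phases outside all calls have level $H$. A phase of level $\ell$ occupies a time interval of length $2^\ell$. A call of level $\ell$ then lasts $(4q+2)\ell2^\ell$, and the schedule fills an interval $[0,S]$ with $S\lesssim2^H$. Consecutive phases differ in level by at most one.

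We use two families of smooth cutoffs with values in $[0,1]$, obtained by rescaling fixed monotone transitions.

- Each phase $i$ has a compactly supported cutoff $\chi_i$, and $\sum_i\chi_i^2=1$ on $[0,S]$. The transition between two phases takes place within a quarter of the shorter length from their common endpoint.
- Each call $\nu$ has a cutoff $\chi_\nu$. It rises from 0 to 1 in the middle half of step 1, and falls back to 0 in the middle half of step 4.

Let $s_\nu$ be the starting time of $\nu$, and let $s_\nu^-$ be that of its parent call, or 0 if it has none. Define
$$E_\nu=2(s_\nu-s_\nu^-),\qquad E(s)=2s-\sum_\nu E_\nu\chi_\nu(s)^2 .$$
A call of level $\ell$ has $2^\ell\le E_\nu\lesssim2^\ell$. During its phases of level $\ell$, the sum telescopes and gives $E(s)=2(s-s_\nu)+E_\nu(1-\chi_\nu^2)$. Outside all calls, $E(s)=2s$. Hence
$$2^{\ell-1}\le E(s)\lesssim2^\ell \tag{4.2}$$
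in every phase of level $\ell$, except in the first half of the first phase.

A *node* $t$ consists of a depth $D_t(s)$, an assignment $\alpha_t$ and a level.

- Phase $i$ gives a node with depth $E\chi_i^2$ and the assignment reached at the end of that phase.
- Call $\nu$ gives a *static* node with depth $E_\nu\chi_\nu^2$ and the assignment of its step 1.

On the box $\mathcal B$ of points $\theta=(s,p)$ with $s\in[0,S]$ and all $p_a\in[-1,1]$, define
$$G(s,p)=\sum_tD_t(s)\,g_{\alpha_t}(p),\qquad g_\alpha(p)=\prod_{a\in\operatorname{dom}\alpha}\Big(\frac{2+\alpha_ap_a}3\Big)^2 .$$

Number the keys in the order of writing. The *index* $e(t)$ is the number of keys completed by the end of the phase that defines $\alpha_t$. Inspection of the schedule gives two facts.

**(N1)** A node of level $\ell$ involves only registers $\ge\ell-1$. Its depth is supported on an interval of length $\lesssim2^\ell$, and $|D_t^{(i)}|\lesssim2^{\ell(1-i)}$ for $i\le3$. At any time, at most $H+2$ depths are nonzero.

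**(N2)** The assignment $\alpha_t$ depends only on the keys up to $e(t)+1$. If $e(t)\ge1$, it contains all of key $e(t)$, because a register is erased only after a later key has been completed. At most $4q$ nodes share an index.

We write $\partial_a$ for $\partial/\partial p_a$. The next lemma says that approximate KKT points of $s-G$ on $\mathcal B$ reveal the last key.

**Lemma 4.1.** *Suppose that $(s,p)\in\mathcal B$ satisfies:*

*(i) $c\,\partial_aG\lesssim\delta2^{\ell(a)}$ for every bit $a$ and sign $c$ with $cp_a<1-2\delta$;*

*(ii) $\partial_sG>1/2$ if $s\ge\delta S$, and $\partial_sG<3/2$ if $s\le(1-\delta)S$.*

*Then the signs of $p$ in register $H$ form the last key.*

*Proof.* Let $s$ lie in a phase of level $\ell$. One or two phases have $\chi_i(s)\ne0$. Let $\alpha\subseteq\alpha'$ be their assignments, which differ by at most one bit. Put $g=g_\alpha$ and $g'=g_{\alpha'}$, so that $g/9\le g'\le g$. Let $\chi$ be the cutoff belonging to $\alpha'$, with $\chi=0$ if $\alpha=\alpha'$. With $\bar g=g+\chi^2(g'-g)$, we have
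$$\partial_sG=2\bar g+E\,(\chi^2)'(g'-g)+\sum_\nu E_\nu(\chi_\nu^2)'(g_{\alpha_\nu}-\bar g). \tag{4.3}$$

Every static node with $\chi_\nu(s)\ne0$ has $\alpha_\nu\subseteq\alpha$. At most one $\chi_\nu$ varies at $s$, and in that case $\bar g=g$. If it rises, then $\alpha_\nu=\alpha$. Therefore the last sum in (4.3) is nonpositive and has size $\tilde O(1-g)$.

Suppose that $g\le\sqrt\delta$. Then (4.3) gives $\partial_sG\lesssim\sqrt\delta$. Since $g\ne1$, the time $s$ is past the first half of the first phase, so $s\ge\delta S$. This contradicts (ii). Hence $g>\sqrt\delta$.

All assignments present at time $s$ are contained in $\alpha'$. Thus, for $a\in\operatorname{dom}\alpha'$,
$$\alpha'_a\,\partial_aG\ \ge\ \tfrac23\sum_{t:\,a\in\operatorname{dom}\alpha_t}D_t\,g_{\alpha_t}. \tag{4.4}$$
Let $a\in\operatorname{dom}\alpha$. If $\ell(a)\le\ell$, the sum is at least $Eg/9$. If $\ell(a)>\ell$, the enclosing call of level $\ell(a)$ contributes at least $2^{\ell(a)}g$. In both cases the sum is at least $2^{\ell(a)}\sqrt\delta/18$, so (i) forces $\alpha_ap_a\ge1-2\delta$. In particular, $1-g\lesssim\delta$.

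Now suppose that $\alpha'$ has an extra bit $a$. Then $\ell(a)\le\ell+1$. If $\alpha'_ap_a\ge1-2\delta$, then $g-g'\lesssim\delta$. Otherwise (i), (4.2) and (4.4) give $\chi^2\lesssim\delta$, and hence $E(\chi^2)'=\tilde O(\sqrt\delta)$.

In all cases, (4.3) yields $\partial_sG=2+\tilde O(\sqrt\delta)$. By (ii), $s>(1-\delta)S$. So $s$ lies in the second half of the last phase, where $\alpha$ is the last key. ∎

### 4.2. Storing the keys in quadratic forms

A node is *low* if its level is at most $\ell_0$, and *high* otherwise. An *epoch* is a call of level $\ell_0+1$. Every low node arises in step 3 of one epoch $\nu$, and $\chi_\nu=1$ on its support. An epoch has $\tilde O(N)$ low nodes, hence at most $d/2$.

The *type* of a low node of level $\ell$ is the pair $\tau=(\ell,\operatorname{dom}\alpha_t)$. There are $\tilde O(1)$ types. By (4.2), a low node has $D_t(s)=2^\ell a_t(s/2^\ell)^2$, where $a_t$ and its first six derivatives are $\tilde O(1)$. Its contribution to $G$ is therefore $2^\ell\psi_t^2$, where
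$$\psi_t(s,p)=a_t(s/2^\ell)\sqrt{g_{\alpha_t}(p)} .$$
For a type of level $\ell$, let $\mathcal D$ stand for any of the operators $\mathrm{id}$, $2^\ell\partial_s$ and $\partial_a$.

**Lemma 4.2.** *There is a program with $\tilde O(1)$ pivots and $\tilde O(d)$ variables, independent of the keys, that computes a vector $x^\tau(\theta)\in\mathbb R^{2d}$ for each type. This vector depends only on $s$ and the bits of $\tau$. Each low node $t$ of type $\tau$ has a vector $z_t\in\mathbb R^{2d}$, determined by $t$ and $\alpha_t$, such that:*

*(a) on $\mathcal B$, we have $\|\mathcal Dx^\tau\|\lesssim1$ and $|\mathcal D(\langle z_t,x^\tau\rangle-\psi_t)|\lesssim d^{-1/2}$;*

*(b) $z_t=\sum_{i=1}^d\sigma_ib_i$, where the $b_i$ are orthogonal, independent of the keys, and satisfy $\|b_i\|^2\lesssim1/d$. If key $e(t)$ is uniform and the other keys are fixed, then any $2\Lambda^2$ of the signs $\sigma_i$ are independent and uniform.*

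The proof is in Appendix B. Put
$$X=(2^{\ell/2}x^\tau)_\tau,\qquad V=\big(s,\ (2^{\ell(a)}p_a)_a,\ X\big),$$
and let $y$ have the dimension of $X$. Let $\mathcal M$ be the space of block-diagonal matrices with one $2d\times2d$ block per type. We regard $vz_t^\top$ as the element of $\mathcal M$ supported on the block of the type of $t$.

We now define the functions $u_j$. Here $(V,y)$ is a free variable, from which $s$, $p$ and $X$ are read.

Fix a smooth nondecreasing function $\Gamma$ equal to 0 on $(-\infty,\frac14]$ and to 1 on $[\frac12,\infty)$. Let $\tilde p$ be a smooth coordinatewise truncation of $p$. It equals $p$ on $[-1,1]$, is bounded by $1+\Lambda^{-6}$, and has its first three derivatives $\tilde O(1)$. For a high node $t$, let $c$ be key $e(t)$ and set
$$\gamma_t(p)=\Gamma\Big(\frac1q\sum_ac_a\tilde p_a\Big),$$
where the sum runs over the register of that key. If $e(t)=0$, set $\gamma_t=1$.

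For an epoch $\nu$, put $\kappa_\nu=\chi_\nu\gamma_\nu$, where $\gamma_\nu$ and $e(\nu)$ refer to its static node. Let $\rho=\Gamma(1-\|(X,y)\|^2/N^2)$. Given matrices $A_{\nu,j}\in\mathcal M$, define
$$u_j=-\sum_{t\text{ high}}D_t(s)\,g_{\alpha_t}(\tilde p)\,\gamma_t(p)\;-\;2\rho\sum_{\nu\text{ epoch}}\kappa_\nu\,y^\top A_{\nu,j}X,\qquad j\le k. \tag{4.5}$$

### 4.3. A resisting oracle

**Lemma 4.3.** *Suppose that a deterministic method makes at most $2^{H-1}\lfloor\delta^2kd\rfloor$ evaluations of the functions (4.5) and then guesses the last key. There are keys and matrices for which the guess is wrong and, in every epoch $\nu$,*
$$\|A_{\nu,j}\|\lesssim1\ \text{ for all }j,\qquad\Big\|\frac1k\sum_jA_{\nu,j}-\sum_tv_tz_t^\top\Big\|\lesssim\delta. \tag{4.6}$$
*The sum runs over the low nodes of $\nu$, and the vectors $v_t$ of each type are orthonormal.*

*Proof.* We construct the instance at random while the method runs. An event is called *negligible* if its probability is at most $2^{\mathcal O(\Lambda)}e^{-\Lambda^2/2}$. There are $2^{\mathcal O(\Lambda)}$ nodes, objectives and evaluations, so union bounds over them preserve negligibility.

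Start with zero matrices and with no high node present in (4.5). Round $e=1,2,\dots$ has three steps.

**Step 1.** Draw key $e$ uniformly.

**Step 2.** Install the nodes of index $e-1$ one at a time. For a high node, add its term to every $u_j$. For a low node, perform the update (4.7) below.

**Step 3.** If no high node has index $e$, answer the next $\lfloor\delta^2kd\rfloor$ evaluations using the current functions.

After the last key, one more Step 2 installs the remaining nodes.

For a key written in step 2 of Refresh(1), all nodes with that index have level 1. Hence at least $2^{H-1}$ rounds allow evaluations, and they all precede the last key. The guess is therefore correct with probability at most $2^{-q}$.

*The update.* Let $t$ be a low node of epoch $\nu$, and from now on let $e=e(t)$. Once $\kappa_\nu$ is fixed, an evaluation of $u_j$ depends on $A_{\nu,j}$ through an inner product $\langle U,A_{\nu,j}\rangle$ with some $U\in\mathcal M$. Let $\Pi_j$ be the orthogonal projection onto the span of these $U$ from rounds $e(\nu)+1,\dots,e$.

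Define $\Pi_j^{\rm old}$ in the same way without round $e$, and put $\Pi_j^{\rm new}=\Pi_j-\Pi_j^{\rm old}$. A bar denotes the average over $j$. For a vector $v_t$ chosen below, the update is
$$A_{\nu,j}\leftarrow A_{\nu,j}+(I-\Pi_j)(v_tz_t^\top),\qquad j=1,\dots,k. \tag{4.7}$$

*Consistency.* If a high node has index $e'$, then round $e'$ has no evaluations. All evaluations made before its installation are therefore independent of key $e'$. By Hoeffding's inequality, its cutoff $\gamma$ vanishes near each of these points, except with probability $e^{-q/128}$. This also applies to the cutoffs $\kappa_\nu$. Evaluations made after round $e(\nu)$ are preserved by the projection in (4.7). Outside a negligible event, the final functions thus reproduce every answer.

*Choice of $v_t$.* An epoch installs its low nodes within $\mathcal O(N)$ rounds. Hence
$$\operatorname{tr}\bar\Pi^{\rm new}\le\delta^2d,\qquad\operatorname{tr}\bar\Pi^{\rm old}\le\delta^2d^2 .$$
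For a positive semidefinite operator $\Pi$ on $\mathcal M$, consider the quadratic form $v\mapsto\langle\Pi(vz^\top),vz^\top\rangle$ on $\mathbb R^{2d}$. Its trace equals $z^\top Mz$, where $M\succeq0$ and $\operatorname{tr}M\le\operatorname{tr}\Pi$.

For $\Pi=\bar\Pi^{\rm new}$ and $z=z_t$, this trace is $\tilde O(\delta^2d)$, because $\|z_t\|\lesssim1$. For $\Pi=\bar\Pi^{\rm old}$, the matrix $M$ is fixed before key $e$ is drawn. Apply Lemma 2.2(b) to the vectors $M^{1/2}b_i$ with $r=2\Lambda^2$, and then Markov's inequality. Outside a negligible event,
$$z_t^\top Mz_t\lesssim\operatorname{tr}M/d\le\delta^2d .$$
If this bound fails, set $v_t=0$.

Otherwise the form associated with $\bar\Pi$ has trace $\tilde O(\delta^2d)$. Remove the eigenspaces whose eigenvalues exceed $2/d$ times the trace. Require also orthogonality to the earlier $v$'s of the same epoch and type. Each condition costs at most $d/2$ dimensions. We obtain a $d$-dimensional subspace whose unit vectors satisfy
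$$\langle\bar\Pi(vz_t^\top),vz_t^\top\rangle\lesssim\delta^2. \tag{4.8}$$
Choose $v_t$ uniformly among the vectors of an orthonormal basis of this subspace and their negatives. Conditionally on the past, $v_t$ has mean zero and covariance at most $I/d$.

*Proof of (4.6).* We estimate $\sum_tY_t$ over one epoch and one type, where $Y_t=\Pi(v_tz_t^\top)$, for four choices of $\Pi$. Lemma 2.2(a) is applied to each diagonal block, with $x=\Lambda^2$. In each case $0\preceq\Pi\preceq I$, so
$$\|Y_t\|_F^2\le\langle\Pi(v_tz_t^\top),v_tz_t^\top\rangle\le R_1^2 .$$
For $\Pi=\bar\Pi^{\rm new}$ or $\bar\Pi^{\rm old}$, we can take $R_1=\tilde O(\delta)$ by (4.8). For $\Pi=\Pi_j^{\rm new}$ or $I-\Pi_j^{\rm old}$, we can take $R_1=\tilde O(1)$.

First let $\Pi$ be $\bar\Pi^{\rm new}$ or $\Pi_j^{\rm new}$, and condition on everything before $v_t$ is drawn. By Cauchy–Schwarz, $\langle\Pi(vz_t^\top),U\rangle^2\le R_1^2\langle\Pi U,U\rangle$ for every unit vector $v$ of the chosen subspace. Hence
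$$\mathbb E_{t-1}\langle Y_t,U\rangle^2\le R_1^2\langle\Pi U,U\rangle/d .$$
For each $j$, the new projections of different rounds are mutually orthogonal. By (N2), the operators $\Pi$ therefore sum over the nodes to at most $4qI$. Lemma 2.2(a) gives $\|\sum Y_t\|\lesssim R_1$ outside a negligible event.

Next let $\Pi$ be $\bar\Pi^{\rm old}$ or $I-\Pi_j^{\rm old}$. Split the nodes into at most $8q$ classes, within which indices differ by at least 2. Within a class, condition on everything before key $e(t)$ is drawn. This fixes $\Pi$ and the earlier terms of the class, and $Y_t$ still has mean zero. By Lemma 4.2(b), $\mathbb E\,z_tz_t^\top=\sum_ib_ib_i^\top$ has norm $\tilde O(1/d)$. Thus
$$\mathbb E_{t-1}\langle Y_t,U\rangle^2\lesssim\|U\|_F^2/d^2 .$$
There are $\tilde O(\delta^2d)$ nodes, so Lemma 2.2(a) gives $\|\sum Y_t\|\lesssim R_1+\delta$ outside a negligible event.

Summing these estimates over the types and using (4.7) proves (4.6). All the excluded events together have probability less than one. ∎

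### 4.4. The main theorem

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $T\ge\sqrt n$ and $\Lambda^C\le m\le n$. Every deterministic method that returns an acceptable point for all $F$ satisfying (A1) and (A2) needs, in the worst case, at least*
$$\Lambda^{-C}\,m\,n^{3/2}\,T$$
*evaluations. In particular, if each call returns $F_j(x)$ and $\nabla F_j(x)$ for one $j$, it needs at least $\frac12\Lambda^{-C}mn^{1/2}T$ calls.*

*Proof.* The second statement follows from the first, since such a call amounts to $n+1$ evaluations. Our choice of parameters gives
$$2^{H-1}\lfloor\delta^2kd\rfloor\ge\delta^{10}mn^{3/2}T.$$
It therefore suffices to show that a method with the budget of Lemma 4.3 fails.

*The instance.* Put
$$W(t)=\Big(\frac t{1-\delta}\Big)^{2\lceil\delta^{-2}\rceil},\qquad\varphi(s,p)=s+W(2s/S-1)+\sum_aW(p_a).$$
The function $W$ is even. It satisfies $W'(t)\le\delta$ for $t\le1-2\delta$, and $W(t)\ge e^{2/\delta}t^2$ for $|t|\ge1$. By Lemma 4.2, a program with $\tilde O(1)$ pivots and $\tilde O(d)$ variables computes $\varphi$ and $V$.

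Let the $u_j$ be given by (4.5), with matrices satisfying (4.6). By (N1), each differentiation in $V$ of a high term of level $\ell$ gains a factor $\tilde O(2^{-\ell})$. Each differentiation of $\rho\kappa_\nu$ gains a factor $\tilde O(1/N)$. Moreover, $\|(X,y)\|\le N$ on the support of $\rho$, and the $\kappa_\nu$ have disjoint supports. Hence $\|\nabla^3u_j\|\le L_0$ for some $L_0=\tilde O(1/N)$. The values, gradients and Hessians of the $u_j$ are bounded by $B=2^{4\Lambda}$.

Let $f$ be as in Lemma 2.3, with $\theta_1=(S/2,0)$. Then $f(\theta_1,0)\le S/2$. For $\theta\in\mathcal B$ we have $\|X\|^2\lesssim N$, so $-f\lesssim2^H$. For $\theta\notin\mathcal B$ we have $f\ge e^{2/\delta}-S-B$. We can thus take $\Delta_0=\tilde O(2^H)$, and the first inequality in (2.3) then implies $\theta\in\mathcal B$.

The numbers $B$, $L_0$ and $\Delta_0$ do not depend on the keys or the matrices, so neither do the functions $P_j$ of Lemma 2.3. The resulting problem has $\tilde O(d)+k\le n$ variables. Pad it with unused variables and with copies of $F_{k+1}$.

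Its Hessians are $2L_0$-Lipschitz, and
$$T_0:=\sqrt{2L_0}\,\Delta_0\,\delta^{-3/2}\lesssim\sqrt\delta\,T,$$
so $T_0\le T$. The rescaled map
$$x\mapsto\frac\Delta{\Delta_0}F\Big(x_1+\frac{\varepsilon\Delta_0}{\delta\Delta}x\Big)$$
satisfies (A2), and its Hessians have Lipschitz constant $LT_0^2/T^2\le L$. Its acceptable points correspond to points satisfying the hypotheses of Lemma 2.3(b). Each of its evaluations can be answered with at most one evaluation of a $u_j$.

In view of Lemma 4.3, it remains to prove that every pair $(\theta,y)$ satisfying (2.3) reveals the last key.

*Recovering the key.* Let $\nu$ be an epoch whose time interval contains $s$. Put $\bar A=\frac1k\sum_jA_{\nu,j}$ and $Y(\theta)=\kappa_\nu\bar AX(\theta)$. If there is no such epoch, put $Y=0$.

The gradient in $y$ of $\rho\,y^\top\bar AX$ is $\tilde O(\sqrt N)$. So (2.3) gives $\|y\|\lesssim\sqrt N$. Hence $\rho=1$ near our point, and $\|y-Y\|\le6\delta$.

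On $\mathcal B$, if $\sum_ac_ap_a\le q/2$ for a key $c$, then $\sqrt{g_\alpha}\le e^{-q/6}$ for every $\alpha$ containing $c$. We may therefore replace $\gamma_t$ by 1 in the high terms, and $\kappa_\nu\psi_t$ by $\psi_t$. The total error in values and first derivatives is below $\delta$.

Now use (4.6), Lemma 4.2(a), the orthonormality of the $v_t$, and $N\le\delta^2d$. For each type $\tau$ of level $\ell$, they give
$$\Big\|\mathcal D\Big(2^{-\ell/2}Y^\tau-\sum_tv_t\psi_t\Big)\Big\|\lesssim\delta,\qquad\|\mathcal DY^\tau\|\lesssim2^{\ell/2},$$
where $t$ runs over the nodes of $\nu$ of type $\tau$. Consequently,
$$\mathcal D\Big(\|Y^\tau\|^2-\sum_t2^\ell\psi_t^2\Big)=\tilde O(\delta2^\ell).$$

These functions depend on $p_a$ only if $\ell\le\ell(a)+1$. In particular, the derivatives of $Y$ and $V$ are $\tilde O(1)$ in $s$ and $\tilde O(2^{\ell(a)})$ in $p_a$. For any such derivative $\partial$, we also have $2\langle y,\partial Y\rangle=\partial\|Y\|^2+\mathcal O(\delta\|\partial Y\|)$. The last inequality in (2.3) therefore becomes
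$$\partial_sG=\partial_s\varphi+\tilde O(\delta),\qquad\partial_aG=W'(p_a)+\tilde O(\delta2^{\ell(a)}).$$
By the properties of $W$, hypotheses (i) and (ii) of Lemma 4.1 hold. So the signs of $p$ in register $H$ form the last key.

For the instance supplied by Lemma 4.3, this guess is wrong. The output of the method is therefore not acceptable. ∎

## 5. Conclusion

Under (A1) and (A2), with $T\ge\sqrt n$ and $\Lambda^C\le m\le n$, the deterministic cost of an acceptable point is $mn^{3/2}T$ function values or $mn^{1/2}T$ gradients, up to powers of $\Lambda$. In this range, the evaluation bounds of [9] can be improved by a factor $\sqrt n$ and by no larger power of $n$. Their dependence on $m$ and $\varepsilon$ is optimal up to logarithms.

The lower bound uses determinism in an essential way, and the constant $C$ has not been optimized. The hard instances also use the full generality of [9]: their Hessians are large, and many of their objectives may have gaps far above $\Delta$. We do not determine the complexity for randomized methods, for a fixed $m\ge2$, or when all the gaps are bounded by $\Delta$.

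## Appendix A. Proof of Lemma 2.3

*Construction.* Let $R(\theta,w)$ be the sum of the squared residuals of (2.2). It has the form
$$R=\sum_{a,b=0}^r\xi_a\xi_b\,Q_{ab}(\theta,w),$$
with quadratic $Q_{ab}$. Introduce $k-1$ variables $t_j$. Among them are variables $t_{ab}$ and $t'_{ab}$, with *errors* $t_{ab}-\xi_a\xi_b$ and $t'_{ab}-Q_{ab}$. For each remaining $t_j$, the error is $t_j$ itself. Let $e_j$ be the error of $t_j$, and put $e_0=e_k=0$. Let $Z(\theta)$ be the vector $(\theta,w,t)$ at which all residuals and errors vanish.

The set
$$\mathcal C=\{(\theta,y):\varphi(\theta)+\|y\|^2\le\varphi(\theta_1)+2B+4\Delta_0\}$$
is compact. Choose $\iota\in(0,1]$ with $\iota\|\partial_{\theta_i}Z\|\le1$ on $\mathcal C$ for all $i$. The coordinates of $x$ are $V$, $y$, one more variable $h$, and $\iota$ times the other coordinates of $(\theta,w,t)$.

Choose $R_0$ with $\|(Z(\theta),y,h)\|\le R_0-1$ for $(\theta,y)\in\mathcal C$ and $|h|\le2\Delta_0$. Let $\Omega(x)$ be a positive multiple of $(\|x\|-R_0)_+^3$ with an $L_0$-Lipschitz Hessian. Denote by $w_\varphi$ the variable that computes $\varphi$, and define
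$$P_j=w_\varphi+\|y\|^2+h+K\sum_{a,b}t_{ab}t'_{ab}+\Omega+K'(e_j-e_{j-1})\quad(j\le k),$$
$$P_{k+1}=\frac{(h-4\Delta_0)^2}{16\Delta_0}.$$
Let $x_1$ correspond to $Z(\theta_1)$, $y=0$ and $h=0$. Apart from $\Omega$, these functions are quadratic, so (a) holds.

We prove (b) for large $K$, with $K'$ large in terms of $K$. All estimates below are uniform in the admissible $u_j$ and $x$. The symbol $o(1)$ refers to letting $K'\to\infty$ first and then $K\to\infty$.

*Consequences of the bounds on the values.* The bound on $F_{k+1}$ gives $h\ge-2\Delta_0$. Averaging the other bounds gives
$$w_\varphi+\|y\|^2+h+K\sum t_{ab}t'_{ab}+\Omega+\frac1k\sum u_j\le f(\theta_1,0)+\Delta_0. \tag{A.1}$$
Since $\Omega$ grows cubically, (A.1) confines $x$ to a bounded set independent of $K'$. The individual bounds then show that the numbers $K'(e_j-e_{j-1})$ are bounded above. They sum to zero, so $e_j=\mathcal O_K(1/K')$ for all $j$.

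It follows that $K\sum t_{ab}t'_{ab}=KR+o(1)$. Since $R\ge0$, inequality (A.1) now confines $x$ to a bounded set independent of $K$, and it gives $R=\mathcal O(1/K)$. The program is triangular, so $(\theta,w,t)=Z(\theta)+o(1)$. Therefore
$$f(\theta,y)+h\le f(\theta_1,0)+\Delta_0+o(1).$$
This yields the first inequality in (2.3), as well as $h\le2\Delta_0$. In particular, $(\theta,y)\in\mathcal C$ and $\Omega$ vanishes near $x$.

*Consequences of criticality.* Let $\lambda$ be as in Definition 2.1, and put $\mu=\sum_{j\le k}\lambda_j$. Since $\partial_hP_{k+1}\le-1/4$, the $h$-component gives $\mu-(1-\mu)/4\ge-\delta$. Hence $\mu\ge1/10$.

The $t_j$-component gives $K'(\lambda_j-\lambda_{j+1})=\mathcal O_K(1)$ for $j<k$. Hence $\lambda_j=\mu/k+o(1)$ for $j\le k$.

Consider the direction that moves $\theta_i$ at unit speed while keeping constant the other coordinates of $\theta$, the variables $y$ and $h$, and all residuals and errors. In the variables $(\theta,w,t)$ it equals $\partial_{\theta_i}Z+o(1)$. Its length in $x$ is thus at most $1+\|\partial_{\theta_i}V\|+o(1)$.

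The function $R$ is constant in this direction, so the derivative of $K\sum t_{ab}t'_{ab}$ is $\mathcal O_K(1/K')$. The derivative of $\sum_j\lambda_jF_j$ is therefore $\mu\,\partial_{\theta_i}f+o(1)$. Likewise, its gradient in $y$ is $\mu\nabla_yf+o(1)$. Dividing by $\mu$ gives the rest of (2.3). ∎

## Appendix B. Proof of Lemma 4.2

*Random features.* Identify $\mathbb R^{2d}$ with $\mathbb C^d$. For each type and each $i\le d$, independently draw:

- a frequency $\omega_i$ with density $\pi(\omega)$ proportional to $(1+\omega^2)^{-2}$;
- a subset $J_i$ of the bits of the type, containing each bit independently with probability $1/3$.

Write $p^J=\prod_{a\in J}p_a$. The bounds on $a_t$ and on its support give
$$a_t(r)=\int\beta_t(\omega)e^{\mathrm i\omega r}\pi(\omega)\,d\omega,\qquad(1+\omega^2)|\beta_t(\omega)|\lesssim1 .$$
Set
$$x_i^\tau=d^{-1/2}p^{J_i}e^{\mathrm i\omega_is/2^\ell},\qquad(z_t)_i=d^{-1/2}\alpha_t^{J_i}\,\overline{\beta_t(\omega_i)} .$$

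The real inner product $\langle z_t,x^\tau\rangle$ is an average of $d$ independent functions with mean $\psi_t$. Their derivatives of order at most two in $(s/2^\ell,p)$ are $\tilde O(1)$ on $\mathcal B$. Apply Hoeffding's inequality to their values and first derivatives on a grid of mesh $1/d$ in these variables. There are $\exp\tilde O(1)$ grid points, nodes and assignments. So the approximation in (a) holds for all of them with probability at least $0.9$.

By Markov's inequality, with probability at least $0.9$ we also have $d^{-1}\sum_i\omega_i^2\lesssim1$ for all types. This gives $\|\mathcal Dx^\tau\|\lesssim1$ and $|\omega_i|\le n$.

*Independence of the signs.* Take $\sigma_i=\alpha_t^{J_i}$, and consider a register fully contained in the type. For a fixed nonempty family of the sets $J_i$, the symmetric difference misses this register with probability at most $(2/3)^q$. There are at most $2^{2\Lambda^3}$ families of size at most $2\Lambda^2$, and $q=\Lambda^4$.

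Hence, with probability at least $0.9$, no such family has this property, for any type and register. Every nonempty product of at most $2\Lambda^2$ distinct signs $\sigma_i$ then has mean zero as a function of key $e(t)$. This proves (b). Fix an outcome for which all three events occur.

*The program.* Put $\zeta=1+\mathrm is2^{-8\Lambda}$, and let $\mu_i$ be an integer nearest to $2^{8\Lambda-\ell}\omega_i$. Replace $e^{\mathrm i\omega_is/2^\ell}$ by $\zeta^{\mu_i}$, or by $\bar\zeta^{\,|\mu_i|}$ if $\mu_i<0$. We have
$$\log\zeta=\mathrm is2^{-8\Lambda}+\mathcal O(s^22^{-16\Lambda}),\qquad S\le2^{2\Lambda},\qquad|\omega_i|\le2^\Lambda .$$
The replacement therefore changes this factor, and its derivative $2^\ell\partial_s$, by $\mathcal O(2^{-2\Lambda})$. So (a) is preserved.

Take as pivots $s$, the $p_a$, and the real and imaginary parts of $\zeta^{2^b}$ for $0\le b\le9\Lambda$. The latter are computed by repeated squaring. By the binary expansion of $|\mu_i|$, each coordinate of $x^\tau$ is obtained with $\tilde O(1)$ multiplications by pivots. The program thus has $\tilde O(1)$ pivots and $\tilde O(d)$ variables. ∎
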